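\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}
\title{An Elementary Proof of the Ryabko--Astola Theorem on
Testing of Serial Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary and ergodic source emits letters of a finite alphabet,
and the null hypothesis says that it is Markov with memory at most
$m$. Ryabko and Astola proved that every universal predictor gives a
test of this hypothesis whose Type I error is at most a prescribed
$\alpha$ and whose Type II error tends to 0. Their proof rests on the
Shannon--McMillan--Breiman theorem and on properties of the limit
entropy. We prove the full theorem with neither. Each error is
bounded by summing one chain of inequalities, and the only facts
quoted are the positivity of the Kullback--Leibler divergence and the
convergence of word frequencies in probability.
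\end{abstract}

\section{Introduction}

A basic question about a time series is how far back its dependence
on the past extends. Given a sample $x=x_1\ldots x_t$ from a
stationary and ergodic source $p$ over a finite alphabet, one has to
choose between the hypothesis $H_0$ that $p$ is Markov with memory at
most $m$ and the alternative $H_1$ that it is not. Serial
independence is the case $m=0$.

Ryabko and Astola \cite{RA} compare the probability $\sigma(x)$ given
to the sample by a predictor with $\ell(x)$, the maximal likelihood
of the sample under a chain of memory $m$. They reject $H_0$ when
$\ell(x)<\alpha\sigma(x)$. By their theorem, the Type I error never
exceeds $\alpha$, and the Type II error tends to 0 if $\sigma$ is
universal. The second statement is the harder one. To prove it they
find the limit of $t^{-1}\log\sigma(x)$ by means of the
Shannon--McMillan--Breiman (SMB) theorem.

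We give a proof in which this limit plays no part. The idea is as
follows. Under $H_1$, for some $k>m$, the last $k$ letters predict
the next one better than the last $m$ letters do. So there is one
fixed chain $q$ of memory $k$ for which $q(x)$ is typically
exponentially larger than $\ell(x)$. If the test accepts a typical
$x$, then, up to subexponential factors, $p(x)$ is at most
$\sigma(x)$ and $\sigma(x)$ is at most $\ell(x)$. Thus $p(x)$ is
exponentially smaller than $q(x)$. As $q$ has total mass 1, all such
words together have exponentially small probability.

Let us place this among earlier results. The comparison of a code
length with an empirical entropy was used for order estimation by
Merhav, Gutman and Ziv \cite{MGZ}. The theorem of \cite{RA} appears
with the same proof in \cite{RAG}, and again in \cite{RA2,R}. The
proof for the identity test in \cite{RAG} arrives at a divergence
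like our (\ref{delta}), but through the SMB theorem.
D\k{e}bowski \cite[Theorem 4]{D} has a short consistency proof for a
related order estimator. He defines universality as convergence of
the code length per letter to the limit entropy, and the passage to
that definition from the one in \cite{RA} is again the SMB theorem.
Ramdas, Ruf, Larsson and Koolen \cite[Section 2]{RRLK} deduce power
from word frequencies alone, but for particular mixtures $\sigma$
with a regret bound valid for every word. An arbitrary universal
predictor need not have such a bound.

The tools below are old. Our bound on the Type I error is the
argument of \cite{RA} without its auxiliary measure, in the form now
familiar from universal inference \cite{WRB}, and we claim no novelty
for it. That a fixed distribution rarely exceeds the true one by a
large factor is known as Barron's lemma \cite{B}. Algoet and Cover
\cite{AC} apply this principle to Markov approximations in the easier
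half of their proof of the SMB theorem. Our contribution is to
observe that one such comparison, at a single order $k$, bounds the
Type II error directly. The harder half, which concerns the infinite
past, and the limit $k\to\infty$ are not needed.

Part two fixes the notation and states the facts we quote. Part three
gives the tests and the theorem, and part four compares the old proof
with the new one. The proof itself is in the appendix.

\section{Definitions and Preliminaries.}

Let $A$ be a finite alphabet and $A^t$ the set of words of length
$t$. Logarithms are to base 2. For a source $p$, we write $p(v)$ for
the probability that its output begins with the word $v$. For
$a\in A$ we put $p(a|v)=p(va)/p(v)$ if $p(v)>0$, and $p(a|v)=1/|A|$
otherwise. The class of stationary and ergodic sources is
$M_\infty(A)$.

Fix $m\ge0$, and let $w'$ denote the word formed by the last $m$
letters of $w$ (the empty word if $m=0$). A source
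$p\in M_\infty(A)$ has memory at most $m$, written $p\in M_m(A)$, if
\begin{equation}\label{markov}
p(\cdot|w)=p(\cdot|w')
\end{equation}
for every word $w$ of length greater than $m$ with $p(w)>0$. So $H_0$
is $p\in M_m(A)$, and $H_1$ is $p\in M_\infty(A)\setminus M_m(A)$.

Let $\nu^t(v)$ count the occurrences, possibly overlapping, of $v$ in
$x=x_1\ldots x_t$. For instance, $\nu^5(11)=2$ if $x=01110$. We use
two textbook facts; see \cite{Bi,Ga}.

\emph{Fact A (Gibbs' inequality).} For probability distributions
$P,Q$ on $A$, the Kullback--Leibler divergence
$$
D(P\|Q)=\sum_{a:\,P(a)>0}P(a)\log\frac{P(a)}{Q(a)}
$$
is nonnegative, and it vanishes only if $P=Q$.

\emph{Fact B (weak ergodic theorem).} If $p\in M_\infty(A)$, then
$\nu^t(v)/t\to p(v)$ in probability for every word $v$.

\medskip
\textbf{2.1 Universal prediction.}

A predictor assigns a probability to each letter given the preceding
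ones. Multiplying these probabilities gives a distribution $\sigma$
on every $A^t$. We need only that
\begin{equation}\label{mass}
\sigma(x)\ge0,\qquad \sum_{x\in A^t}\sigma(x)\le1 .
\end{equation}
As in \cite{RA}, $\sigma$ is called universal if, for every
$p\in M_\infty(A)$, with probability 1,
\begin{equation}\label{un}
\lim_{t\to\infty}\frac1t
\log\frac{p(x_1\ldots x_t)}{\sigma(x_1\ldots x_t)}=0 .
\end{equation}

\textbf{2.2 Universal coding.}

Let $\varphi$ be a binary code that is uniquely decodable on each
$A^t$, and let $|\varphi(x)|$ be the length of the codeword of $x$.
The Kraft inequality \cite{Ga} says precisely that
$\sigma(x)=2^{-|\varphi(x)|}$ satisfies (\ref{mass}). The code is
called universal if this $\sigma$ is universal.

\section{The Tests.}

Let $t>m$ and $\bar\nu^t(u)=\sum_{a\in A}\nu^t(ua)$. The empirical
entropy of order $m$ is
$$
h^*_m(x)=-\frac1{t-m}\sum_{u\in A^m}\sum_{a\in A}
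\nu^t(ua)\log\frac{\nu^t(ua)}{\bar\nu^t(u)},
$$
where terms with $\nu^t(ua)=0$ are omitted. For $\alpha\in(0,1)$, the
test $\Upsilon^t_{\alpha,\sigma,m}$ of \cite{RA} \emph{accepts $H_0$
exactly when}
\begin{equation}\label{test}
(t-m)h^*_m(x)-\log(1/\sigma(x))\le\log(1/\alpha).
\end{equation}
With the notation $\ell(x)=2^{-(t-m)h^*_m(x)}$, this reads
\begin{equation}\label{accept}
\alpha\,\sigma(x)\le\ell(x).
\end{equation}

\textbf{Theorem} (Ryabko and Astola \cite{RA})\textbf{.} Let $\sigma$
satisfy (\ref{mass}) and let $\alpha\in(0,1)$.

i) Under every source in $M_m(A)$ and for every $t>m$, the test
$\Upsilon^t_{\alpha,\sigma,m}$ rejects $H_0$ with probability at most
$\alpha$.

ii) If $\sigma$ is universal, then under every source in
$M_\infty(A)\setminus M_m(A)$ the probability that the test accepts
$H_0$ tends to 0 as $t\to\infty$.

\smallskip
See the appendix for the proof.

\smallskip
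\textbf{Comment.} The proof of ii) uses (\ref{un}) only for the
source at hand, and only as a limit in probability. Also, since
$\sigma$ need not be normalized, the choice $\sigma=2^{-|\varphi|}$
gives the corresponding result of \cite{RA} for codes as a special
case.

\smallskip
\textbf{Claim.} Replace $\log(1/\sigma(x))$ in (\ref{test}) by
$|\varphi(x)|$, where $\varphi$ is uniquely decodable. The resulting
test has Type I error at most $\alpha$, and its Type II error tends to
0 if $\varphi$ is universal.

\section{Conclusion.}

The proof in \cite{RA} uses Gibbs' inequality and the almost sure
convergence of $h^*_m$, which comes from the pointwise ergodic
theorem. It also quotes the monotonicity of the conditional entropies
$h_k$, the existence of their limit $h_\infty$, the strict inequality
$h_m>h_\infty$ under $H_1$, and the SMB theorem. The last of these is
much harder than the rest of the argument. Its short proof in
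\cite{AC} needs Markov approximations of all orders, conditioning on
the infinite past, and martingale convergence.

The present proof keeps Gibbs' inequality and only the weak form of
the ergodic theorem. Everything else on the list is replaced by one
explicit distribution (\ref{q}), the calculation (\ref{gap}) and the
summation of (\ref{chain2}). No entropy of the source is introduced.
We never show, or use, that $t^{-1}\log p(x)$ converges, so the SMB
theorem is not reproved along the way.

\section{Appendix.}

\textit{Proof} of Theorem. i) Let $\tau\in M_m(A)$ and $\tau(x)>0$.
By (\ref{markov}),
$$
\tau(x)=\tau(x_1\ldots x_m)
\prod_{u\in A^m}\prod_{a\in A}\tau(a|u)^{\nu^t(ua)} .
$$
The first factor is at most 1, so by Fact A
$$
\log\frac{\ell(x)}{\tau(x)}\ge
\sum_{u:\,\bar\nu^t(u)>0}\bar\nu^t(u)\,
D\Big(\frac{\nu^t(u\,\cdot)}{\bar\nu^t(u)}\,\Big\|\,
\tau(\cdot|u)\Big)\ge0 .
$$
Hence every rejected word satisfies
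\begin{equation}\label{chain1}
\tau(x)\le\ell(x)<\alpha\,\sigma(x).
\end{equation}
Summing over the rejected words and using (\ref{mass}) proves i).

\smallskip
ii) Let $p\in M_\infty(A)\setminus M_m(A)$. Then (\ref{markov}) fails
for a word of positive probability and of some length $k>m$. Fix this
$k$. By Fact A,
\begin{equation}\label{delta}
\delta=\sum_{w\in A^k:\,p(w)>0}
p(w)\,D\big(p(\cdot|w)\,\|\,p(\cdot|w')\big)>0,
\end{equation}
and $\delta$ is finite because $p(w'a)\ge p(wa)$. For $t>k$, define a
probability distribution on $A^t$ by
\begin{equation}\label{q}
q(x)=|A|^{-k}\prod_{i=k+1}^t p(x_i|x_{i-k}\ldots x_{i-1}).
\end{equation}

By stationarity, almost surely no word of probability zero occurs in
the sample. We may therefore let $wa\in A^{k+1}$ and $ua\in A^{m+1}$
range over words of positive probability only. By Fact B, in
probability,
\begin{align}
\frac1t\log\frac{q(x)}{\ell(x)}
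&=-\frac kt\log|A|+\sum_{wa}\frac{\nu^t(wa)}t\log p(a|w)\notag\\
&\qquad-\sum_{ua}\frac{\nu^t(ua)}t
\log\frac{\nu^t(ua)}{\bar\nu^t(u)}\notag\\
&\longrightarrow\sum_{wa}p(wa)\log p(a|w)\notag\\
&\qquad-\sum_{ua}p(ua)\log p(a|u)\;=\;\delta.\label{gap}
\end{align}
The last equality holds because stationarity gives
$p(ua)=\sum_{w:\,w'=u}p(wa)$.

Put $\varepsilon=\delta/3$, and let $G_t$ be the set of $x\in A^t$
with
$$
p(x)\le2^{\varepsilon t}\sigma(x)
\quad\text{and}\quad
\ell(x)\le2^{-2\varepsilon t}q(x).
$$
By (\ref{un}) and (\ref{gap}), $p(G_t)\to1$. By (\ref{accept}), every
accepted word in $G_t$ satisfies
\begin{equation}\label{chain2}
p(x)\le2^{\varepsilon t}\sigma(x)
\le\frac{2^{\varepsilon t}}{\alpha}\,\ell(x)
\le\frac{2^{-\varepsilon t}}{\alpha}\,q(x).
\end{equation}
Summing over these words, we get
$$
p\{H_0\text{ is accepted}\}\le
1-p(G_t)+\frac{2^{-\varepsilon t}}{\alpha}\longrightarrow0 .
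$$
This proves ii). \hfill$\square$

\smallskip
\textbf{Comment.} The argument in \cite{RA} also shows that under
$H_1$ the left side of (\ref{test}) tends to infinity almost surely,
although the theorem does not state this. It follows here as well if
Fact B is taken in Birkhoff's almost sure form. Then (\ref{gap})
holds almost surely, so $x_1\ldots x_t\in G_t$ for all large $t$.
Since $\sum_t2^{-\varepsilon t}/\alpha<\infty$, the Borel--Cantelli
lemma shows that almost surely $H_0$ is accepted only finitely often.
Now take $\alpha=1/2,1/3,\ldots$

\end{document}
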